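# Admissible minimax estimation of powers of the scale parameters of exponential distributions under a partial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of shifted exponential populations with unknown locations, whose scale parameters obey a known partial order. The estimand is a nonzero power of one scale parameter, and the loss is scale invariant and convex, in its argument or in the logarithm of its argument. For two ordered populations, Mondal (2026) obtained classes of estimators dominating the best affine equivariant estimator (BAEE), with generalized Bayes estimators on their boundaries. Every member of those classes turns out to be inadmissible. We construct a larger class that uses the lower restrictions, the upper restrictions and the sample minima together. Our main result is that an explicit member of this class dominates the BAEE, is minimax, and is admissible among all estimators. This holds for every partial order and every component. The estimator can be chosen to improve strictly on the BAEE at every parameter point.

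## 1. Introduction

In life testing, the design of an experiment often tells us which of two populations has the larger scale parameter. The usual estimators ignore this knowledge and can be improved. An improvement is final only when it cannot be improved again, so one would like an estimator that both dominates the usual one and is admissible.

For one exponential population with unknown location, the BAEE of the scale was shown to be inadmissible in [1] and [23]. A smoother improvement was given in [5]. The general methods are those of [6] and [13], recently extended to scale mixtures in [12]. For the normal variance, admissibility of the Brewster–Zidek estimator was proved in [21].

Minimaxity and admissibility for two ordered location parameters were studied in [2], and smooth improvements under order restrictions were developed in [15], [17] and [7]. Improved estimators of ordered exponential scales with unknown locations appear in [22], [4], [11] for several populations, in [20] for two, and in [19] for scale mixtures. Our starting point is Mondal [18], who estimates $\sigma_1^k$ and $\sigma_2^k$ under $\sigma_1\le\sigma_2$. Theorems 2.8 and 3.5 of [18] give classes of dominating estimators whose boundary members are generalized Bayes. As far as we know, no explicit dominating estimator in this model has been proved admissible, even for two populations under quadratic loss.

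For $j=1,\dots,m$, let $X_{j1},\dots,X_{jp_j}$, $p_j\ge2$, be independent samples from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$. Put
$$n_j=p_j-1,\qquad X_j=\min_l X_{jl},\qquad Y_j=p_jX_j,\qquad S_j=\sum_l(X_{jl}-X_j).$$
The statistics $S_j,Y_j$ are independent and sufficient. We have $S_j/\sigma_j\sim Gamma(n_j,1)$, and $Y_j-p_j\mu_j$ is exponential with rate $\lambda_j=1/\sigma_j$. Given a partial order $\prec$ on $\{1,\dots,m\}$, the parameter space is
$$\Theta=\{(\mu,\sigma)\in\mathbb R^m\times(0,\infty)^m:\ \sigma_j\le\sigma_{j'}\text{ whenever }j\prec j'\}.$$

Fix $i$ and $k\ne0$. Write $n=n_i$, $S=S_i$, $V=S/\sigma_i$, and let $f$ be the density of $V$. A positive estimator $\delta$ of $\sigma_i^k$ has risk $R(\theta,\delta)=E_\theta L(\delta/\sigma_i^k)$. With $\rho(u)=L(u^k)$, we assume the following.

* **(A1)** $L(1)=0$, $0<L(t)<\infty$ for $t\neq1$, and $L(t)$ is convex in $t$ or in $\ln t$.
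* **(A2)** $E\rho(cV)$ attains its minimum over $c>0$ at a point $\gamma_n$, and $\int_0^\infty\rho(u)u^{n-1-\epsilon}e^{-u/c_1}du<\infty$ for some $\epsilon>0$ and $c_1>\gamma_n$.

By Jensen's inequality it suffices to consider nonrandomized functions of the sufficient statistics.

Let $s=k$ if $L$ is convex in $t$, and $s=0$ otherwise. Using right derivatives, define
$$\psi(u)=u\rho'(u),\qquad \psi_0(u)=u^{-s}\psi(u),\qquad \kappa(y)=\int_1^yc^{s-1}dc .$$
By (A1), $\psi_0$ is nondecreasing, negative on $(0,1)$ and positive on $(1,\infty)$. Hence
$$\rho(yu)-\rho(u)=\kappa(y)\psi(u)+\beta(y,u),\qquad \beta(y,u)=u^s\int_1^y\{\psi_0(cu)-\psi_0(u)\}c^{s-1}dc\ge0.\tag{1.1}$$
For each $y>1$ this bounds $|\psi(u)|$ by a multiple of $\rho(yu)+\rho(u/y)$. Taking $y$ close to 1 and using (A2), we get
$$\int_0^\infty\{\rho(u)+|\psi(u)|\}u^{\nu-1}e^{-u/c}du<\infty\qquad(\nu\ge n-\epsilon,\ 0<c<c_1).\tag{1.2}$$

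We also use the self-decomposability of the exponential law, which is checked by Laplace transforms.

* **(SD)** Let $0<\ell\le\lambda$. Let $\xi$ be $0$ with probability $\ell/\lambda$, and exponential with rate $\ell$ otherwise. Then $\xi$ plus an independent exponential variable with rate $\lambda$ is exponential with rate $\ell$.

The following lemma is of a classical type.

**Lemma 1.1.** *The BAEE is $\delta_0=(\gamma_nS)^k$, where $\gamma_n$ is the unique root of $E\psi(cV)=0$. Its constant risk $R_0$ is the minimax risk on $\Theta$.*

**Proof.** For $c<c_1$ the derivative of $E\rho(cV)$ is $c^{s-1}E[V^s\psi_0(cV)]$. The last expectation is continuous and strictly increasing in $c$. This gives the first assertion.

For the second, give $\ln\lambda_i$ the uniform prior on $[-\ln N,\ln N]$. Put $\lambda_j=1/N$ for $j\succ i$, $\lambda_j=N$ for all other $j\ne i$, and $\mu_j=0$ for $j\neq i$. Draw $\mu_i$ by (SD) so that $Y_i$ is exponential with rate $1/N$. The statistics other than $S$ are then independent of $(\lambda_i,S)$. For $1<K<N$ the Bayes risk is
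$$\frac1{2\ln N}\int_0^\infty\inf_c\int_{x/N}^{xN}\rho(cv)f(v)\,dv\,\frac{dx}x\ \ge\ \frac{\ln(N/K)}{\ln N}\,\inf_c\int_{1/K}^K\rho(cv)f(v)\,dv .$$
The last integral is convex in $\kappa(c)$ and increases to $E\rho(cV)$ as $K\to\infty$. For large $K$ its infimum is therefore attained in a fixed small interval around $\gamma_n$, where the convergence is uniform by Dini's theorem. Let $N\to\infty$ and then $K\to\infty$. ∎

**Example 1.1.** Let $k>0$. The assumptions hold for the following losses.

1. The quadratic loss $L_1(t)=(t-1)^2$ and the entropy loss $L_2(t)=t-\ln t-1$.
2. The symmetric loss $L_3(t)=t+1/t-2$, if $n>k$.
3. The linex loss $L_4(t)=e^{\alpha(t-1)}-\alpha(t-1)-1$, $\alpha\ne0$, if $\alpha<0$ or $k\le1$.
4. The losses $|t-1|$ and $(\ln t)^2$.

In the excluded cases of $L_3$ and $L_4$, every positive multiple of $S^k$ has infinite risk.

The paper is organized as follows. Section 2 gives a class of estimators improving on $\delta_0$ that contains both classes of [18]. It also introduces the estimators $\delta^*_\tau$, $\tau\ge0$, and determines exactly where they improve strictly. Section 3 proves the main result, Theorem 3.3: every $\delta^*_\tau$ is admissible and minimax. Section 4 treats two populations and shows that the two classes of [18] contain no admissible estimator. Section 5 gives a numerical illustration.

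## 2. Improved estimation of $\sigma_i^k$

Let $D=\{j:j\prec i\}$ and $U=\{j:j\succ i\}$. Let $J$ be the set of indices that are not comparable with $i$ but precede some member of $U$. For a simple order, $J$ is empty. With $y^+=\max(y,0)$, we pool the data into
$$A=\sum_{j\in D}S_j,\qquad a=\sum_{j\in D}n_j,$$
$$B=\sum_{j\in U\cup J}S_j+\sum_{j\succeq i}Y_j^+,\qquad b=\sum_{j\in U}n_j+\#\{j\succeq i:Y_j>0\}.$$
The populations in $J$ contribute to $B$ but not to $b$. Fix a constant $\tau\ge0$ and put
$$W=A/S,\qquad T=B/S,\qquad Z=\tau/S.$$
The corresponding arguments range over $w\ge0$, $t>0$, $z\ge0$, except that $w=0$ if $a=0$ and $t=0$ if $b=0$. We read $1/0$ as $\infty$.

Let $H_a$ be the survival function of $Gamma(a,1)$ and $G_b$ the distribution function of $Gamma(b,1)$, with $H_0\equiv G_0\equiv1$. The logarithm of a gamma variable has a log-concave density, so $H_a(e^y)$ and $G_b(e^y)$ are log-concave. Thus, for $0<x\le x'$,
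$$\frac{H_a(x'v)}{H_a(xv)}\quad\text{and}\quad\frac{G_b(x'v)}{G_b(xv)}\quad\text{are nonincreasing in }v.\tag{2.1}$$

For a weight $q\ge0$ bounded by a polynomial, let
$$\Psi(c;q)=\int_0^\infty\psi(cv)q(v)f(v)\,dv\in(-\infty,\infty].$$
If $q>0$, then $c^{-s}\Psi(c;q)$ is increasing in $c$, strictly so where it is finite. It has at most one zero, which we denote by $c[q]$.

**Lemma 2.1.** *Let $q>0$ and $rq$ be weights, with $\Psi(c;q)$ finite. If $r$ is nondecreasing, then $\Psi(c;rq)\ge r(1/c)\Psi(c;q)$. If $r$ is nonincreasing, the inequality is reversed. In both cases it is strict unless $r$ is constant. In particular, $c[rq]\le c[q]$ for positive nondecreasing $r$, when these zeros exist.*

**Proof.** The function $\psi(cv)\{r(v)-r(1/c)\}$ has constant sign. ∎

Define $\gamma_\nu=c[v^{\nu-n}]$ for $\nu\ge n$, and
$$\underline\varphi_b(t)=c[G_b(tv)],\qquad \overline\varphi(w)=c[H_a(wv)],\qquad \varphi_b^*(w,t,z)=c\big[H_a(wv)\,G_b(t\min\{v,1/z\})\big].$$
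The proposed estimator is
$$\delta_\tau^*=\{\varphi_b^*(W,T,Z)\,S\}^k.\tag{2.2}$$
Equivalently, $\delta^*_\tau$ is the value of $d$ that minimizes
$$\int_0^\infty L(d\lambda^k)\,\lambda^{n-1}e^{-\lambda S}H_a(\lambda A)\,G_b\big(B\min\{\lambda,1/\tau\}\big)\,d\lambda .\tag{2.3}$$
For $\tau=0$ it is scale equivariant.

**Lemma 2.2.** *These zeros exist, and $\gamma_\nu$ is strictly decreasing in $\nu$. The function $\varphi_b^*$ is nondecreasing in each argument, and*
$$\underline\varphi_b(t)\le\varphi_b^*(w,t,z)\le\overline\varphi(w),\qquad \gamma_{n+a+b}\le\frac{\varphi^*_b(w,t,z)}{1+w}\le\gamma_n .\tag{2.4}$$

**Proof.** Let $Q>0$ be a nondecreasing weight. By (1.2), $\Psi(\cdot;Q)$ is finite and continuous on $(0,\gamma_n]$. It is nonnegative at $\gamma_n$ by Lemma 2.1. It is negative near $0$, by monotone convergence applied to $c^{-s}\Psi(c;Q)$. So $c[Q]$ exists. With Lemma 2.1 this proves the claims about $\gamma_\nu$.

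For $a\geq1$ we have $H_a(x)=e^{-x}\sum_{l<a}x^l/l!$. Also $x^{-b}G_b(x)$ is nonincreasing. Hence, with $u=(1+w)v$,
$$f(v)H_a(wv)G_b(t\min\{v,1/z\})\propto f(u)Q(u),\tag{2.5}$$
where $Q(1)=1$, $Q$ is nondecreasing, and $u^{-a-b}Q(u)$ is nonincreasing. Thus $\varphi_b^*=(1+w)c[Q]$ exists, and so do its special cases $\underline\varphi_b$ and $\overline\varphi$. Lemma 2.1 gives all the bounds in (2.4).

Increasing $w$ or $t$ multiplies the weight defining $\varphi_b^*$ by a nonincreasing function, by (2.1). Increasing $z$ multiplies it by a function that is first constant, then nonincreasing, and then constant. Monotonicity now follows from Lemma 2.1. ∎

**Lemma 2.3.** *Fix $\theta\in\Theta$ and condition on the set $P=\{j:Y_j>0\}$. Then $V$, $A$, $B$ are independent and $V$ has density $f$. Let $\bar F$ be the survival function of $A/\sigma_i$, and $F$ the distribution function of $B/\sigma_i$.*

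1. *If $a\ge1$, then $\bar F/H_a$ is nonincreasing.*
2. *If $b\ge1$, then $F/G_b$ is nondecreasing. It is constant if and only if $J=\emptyset$, $\sigma_j=\sigma_i$ for $j\in U$, and $\mu_j\le0$ for all $j\in P$ with $j\succeq i$.*

**Proof.** Independence is clear. It suffices to prove monotonicity of the ratios of densities, since this passes to survival and distribution functions.

The variable $A/\sigma_i$ is a sum of $a$ independent exponentials with rates $\eta_l\ge1$. Its density ratio to $Gamma(a,1)$ at $x$ is proportional to the average of $\exp\{-x\sum_l(\eta_l-1)u_l\}$ over the unit simplex. This is nonincreasing in $x$.

Given $Y_j>0$, the variable $Y_j-p_j\mu_j^+$ is exponential with rate $\lambda_j$. By (SD), $B/\sigma_i$ is therefore distributed as a $Gamma(b,1)$ variable plus an independent $\xi\ge0$. Its density ratio to $Gamma(b,1)$ is $E[(1-\xi/x)^{b-1}e^{\xi}1(\xi<x)]$, which is nondecreasing in $x$. The stated conditions say exactly that $\xi=0$ almost surely. ∎

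The next theorem is a two-sided form of Kubokawa's integral expression of risk difference [13]. We integrate over the level sets of the estimator, which allows it to depend on several statistics. Treating upward and downward corrections separately has a precedent in [16], for a location parameter in a known interval.

**Theorem 2.4.** *Suppose that, for each value of $b$, the measurable function $\varphi_b$ satisfies the following conditions.*

1. *$\varphi_b(w,t,z)$ is nondecreasing in each argument.*
2. *$\underline\varphi_b(t)\le\varphi_b(w,t,z)\le\overline\varphi(w)$.*

*Then $\delta_\varphi=\{\varphi_b(W,T,Z)S\}^k$ satisfies $R(\theta,\delta_\varphi)\le R_0$ on $\Theta$. The same holds if a fixed set of the minima is left out of both $B$ and $b$.*

**Proof.** Condition on $P$. We use only the independence and monotonicity in Lemma 2.3, and these are unaffected by leaving out minima. Let $A',B',\tau'$ denote $A,B,\tau$ divided by $\sigma_i$, and put $\Phi=\varphi_b(A'/V,B'/V,\tau'/V)$. Then
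$$\rho(\Phi V)-\rho(\gamma_nV)=\int_{\gamma_n}^\infty\psi(cV)1(\Phi>c)\frac{dc}c-\int_0^{\gamma_n}\psi(cV)1(\Phi<c)\frac{dc}c .\tag{2.6}$$
The negative contributions on the right total at most $\rho(\gamma_nV)$, which is integrable. So expectations may be taken under the integral signs.

*Levels $c>\gamma_n$.* If $a=0$ then $\Phi\le\gamma_n$, so assume $a\ge1$. Condition on $B'$ and put
$$w(v)=\inf\{w:\varphi_b(w,B'/v,\tau'/v)>c\},\qquad w_c=\inf_vw(v),$$
with $\inf\emptyset=\infty$. By condition 1, $w(v)$ is nondecreasing. If $w_c=\infty$, the event $\Phi>c$ is empty.

Otherwise, every $w>w_c$ has $\overline\varphi(w)>c$, that is, $\Psi(c;H_a(wv))<0$. Monotone convergence, applied to the positive and negative parts, gives $\Psi(c;H_a(w_cv))\le0$. In particular $w_c>0$. Given $V=v$, the event $\Phi>c$ has probability $\bar F(vw(v))=r(v)H_a(w_cv)$, where
$$r(v)=\frac{\bar F(vw(v))}{H_a(vw(v))}\cdot\frac{H_a(vw(v))}{H_a(vw_c)},$$
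and $r(v)=0$ if $w(v)=\infty$. The first factor is nonincreasing by Lemma 2.3. So is the second, because for $v<v'$, by (2.1),
$$\frac{H_a(v'w(v'))}{H_a(v'w_c)}\le\frac{H_a(v'w(v))}{H_a(v'w_c)}\le\frac{H_a(vw(v))}{H_a(vw_c)} .$$
Lemma 2.1 now gives $E[\psi(cV)1(\Phi>c)\mid B']\le0$.

*Levels $c<\gamma_n$.* If $b=0$ then $\Phi\ge\gamma_n$, so assume $b\ge1$. Condition on $A'$ and put
$$t(v)=\sup\{t:\varphi_b(A'/v,t,\tau'/v)<c\},\qquad t_c=\sup_vt(v),$$
with $\sup\emptyset=0$. The function $t(v)$ is nondecreasing. If $t_c=0$, the event $\Phi<c$ is empty.

Otherwise, every $t<t_c$ has $\underline\varphi_b(t)<c$, that is, $\Psi(c;G_b(tv))>0$. Since $\Psi(c;1)<0$, dominated convergence shows that $t_c<\infty$ and $\Psi(c;G_b(t_cv))\ge0$. Given $V=v$, the event $\Phi<c$ has probability $F(vt(v))=r(v)G_b(t_cv)$, where now
$$r(v)=\frac{F(vt(v))}{G_b(vt(v))}\cdot\frac{G_b(vt(v))}{G_b(vt_c)},\tag{2.7}$$
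and $r(v)=0$ if $t(v)=0$. The first factor is nondecreasing by Lemma 2.3. The second is nondecreasing by (2.1), since $t(v)$ is nondecreasing and at most $t_c$. Lemma 2.1 gives
$$E[\psi(cV)1(\Phi<c)\mid A']\ge0,\tag{2.8}$$
with strict inequality if $r$ is not constant. Hence (2.6) has nonpositive expectation. ∎

**Corollary 2.5.** *The estimator $\delta^*_\tau$ dominates $\delta_0$ and is minimax. If $D\ne\emptyset$ or $\tau>0$, then $R(\theta,\delta_\tau^*)<R_0$ for every $\theta\in\Theta$. If $D=\emptyset$ and $\tau=0$, the inequality is strict except when $J=\emptyset$ and $\sigma_j=\sigma_i$, $\mu_j\le0$ for all $j\succeq i$. In that case the risk equals $R_0$.*

**Proof.** Lemma 2.2 and Theorem 2.4 give $R(\theta,\delta^*_\tau)\le R_0$, and Lemma 1.1 gives minimaxity. For strictness take $P=\{1,\dots,m\}$, which has positive probability and has $b\ge1$. Take $c$ in the interval $(\underline\varphi_b(1),\gamma_n)$, which is nonempty by Lemma 2.1.

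As $w,z\to0$, the quantity $\Psi(c;H_a(wv)G_b(\min\{v,1/z\}))$ tends to $\Psi(c;G_b)>0$. So for large $v$ we have $t(v)\ge1$, and $r(v)>0$ in (2.7).

If $D\neq\emptyset$, then (2.4) gives $t(v)=0$ for small $v$. The same is true if $D=\emptyset$ and $\tau>0$. Indeed, the weight $G_b(t\min\{v,1/z\})/G_b(t/z)$ lies in $[0,1]$ and equals 1 for $v\ge1/z$. Its $\Psi$-value therefore tends to $\Psi(c;1)<0$ as $z\to\infty$, uniformly in $t$. In both cases $r$ is not constant, so (2.8) is strict on an interval of levels $c$.

Finally let $D=\emptyset$ and $\tau=0$. For every $P$ with $b\ge1$ and every $c<\gamma_n$ we have $t(v)\equiv t_c$. If $t_c>0$, continuity in $t$ gives $\Psi(c;G_b(t_cv))=0$, so (2.8) is an equality exactly when $F/G_b$ is constant. Lemma 2.3 completes the proof. ∎

**Example 2.1.** Take $\tau=0$ and let $I_\nu=\int_0^\infty\lambda^{\nu-1}e^{-\lambda S}H_a(\lambda A)G_b(\lambda B)\,d\lambda$. This is the finite sum
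$$I_\nu=\sum_{j=0}^{(a-1)^+}\frac{A^j}{j!}\left\{\frac{\Gamma(\nu+j)}{(S+A)^{\nu+j}}-\sum_{l=0}^{b-1}\frac{B^l}{l!}\,\frac{\Gamma(\nu+j+l)}{(S+A+B)^{\nu+j+l}}\right\}.$$
By (2.3), the estimator $\delta_0^*$ under $L_1$, $L_2$ and $L_3$ is, respectively,
$$\frac{I_{n+k}}{I_{n+2k}},\qquad\frac{I_n}{I_{n+k}},\qquad\sqrt{\frac{I_{n-k}}{I_{n+k}}}.$$

## 3. Admissible estimation of $\sigma_i^k$

We apply Blyth's method [3] on each orthant
$$\mathcal X_P=\{x:\ Y_j>0\text{ if and only if }j\in P\}$$
of the sample space in turn, as in the stepwise Bayes arguments of [8]. The model has $2m$ parameters. The key step is to mix its distributions into a family with only two parameters, for which (2.3) is the posterior loss under a flat prior.

Let $p_\theta$ be the density of $x=(S_j,Y_j)_{j\le m}$, and let $\Theta_P=\{\theta\in\Theta:\mu_j\ge0\text{ for }j\in P\}$. On $\mathcal X_P$ the number $b$ is constant.

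**Lemma 3.1.** *There is a positive function $g$ on $\mathcal X_P$ with the following property. For all $0<\ell\le\lambda$ there is a finite measure $\Pi_{\lambda,\ell}$ on $\Theta_P\cap\{\lambda_i=\lambda\}$ such that*
$$g_{\lambda,\ell}(x):=\int p_\theta(x)\,\Pi_{\lambda,\ell}(d\theta)=g(x)\,\lambda^ne^{-\lambda S}H_a(\lambda A)\,\ell^be^{-\ell B},\qquad x\in\mathcal X_P,\tag{3.1}$$
*and $\int_{\mathcal X_P}g_{\lambda,\ell}\,dx\le1$.*

**Proof.** For $\xi\ge\lambda+1$ choose the rates
$$\lambda_j=\begin{cases}\xi,&j\in D,\\ \lambda,&j=i,\\ \ell,&j\in U,\\ \ell+1,&j\in J,\\ 1,&\text{for the remaining }j.\end{cases}$$
We check that $j\prec j'$ implies $\lambda_j\ge\lambda_{j'}$.

* If $j\in D$, it has the largest rate.
* If $j\succeq i$, then $j'\in U$.
* If $j\in J$, then $j'\notin D\cup\{i\}$, so $\lambda_{j'}\le\ell+1$.
* If $j$ is one of the remaining indices, then so is $j'$, by transitivity.

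Given the rates, mix over the locations independently. For $j\in P$, use (SD) to draw $p_j\mu_j\ge0$ so that $Y_j$ is exponential, with rate $\ell$ if $j\succeq i$ and with rate 1 otherwise. This is possible because the required rate is at most $\lambda_j$. For $j\notin P$, give $u=p_j\mu_j$ the measure $(1+1/\lambda_j)e^u du$ on $(-\infty,0)$. The mixed density of $Y_j$ at $y\le0$ is then $e^y$.

On $\mathcal X_P$ the resulting mixture is a probability density of the form
$$g_1(x)\,\lambda^ne^{-\lambda S}\;\xi^ae^{-\xi A}\;\ell^be^{-\ell B}\,(1+\ell)^{n_J},\qquad n_J=\sum_{j\in J}n_j,$$
where $g_1>0$ does not depend on $\lambda,\ell,\xi$. Multiply the mixing measure by $(1+\ell)^{-n_J}\le1$. If $a=0$, this proves the lemma.

If $a\ge1$ we also mix over $\xi$. Let $\mathcal B_l\sim Beta(l,a-l)$ for $1\le l<a$, and $\mathcal B_a=1$. Define a measure on $[\lambda+1,\infty)$ by
$$\Xi_\lambda=\sum_{l=1}^a\frac{\lambda^{l-1}}{(\lambda+1)^l}\,\mathrm{Law}\Big(\frac{\lambda+1}{\mathcal B_l}\Big).$$
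The product of $\mathcal B_l$ and an independent $Gamma(a,1)$ variable is $Gamma(l,1)$. Hence
$$\int\frac{\xi^aA^{a-1}e^{-\xi A}}{\Gamma(a)}\,\Xi_\lambda(d\xi)=\sum_{l=1}^a\frac{(\lambda A)^{l-1}}{(l-1)!}\,e^{-(\lambda+1)A}=e^{-A}H_a(\lambda A).$$
Integration over $A$ shows that $\Xi_\lambda$ has mass at most 1. So (3.1) holds with $g=\Gamma(a)A^{1-a}e^{-A}g_1$, and the mass bound follows. ∎

If $b\ge1$, let $\zeta=(\ln\lambda,\ln\ell)$, and let $\pi$ be Lebesgue measure in $\zeta$ on the set $\ell<\min\{\lambda,1/\tau\}$. If $b=0$, then $B=0$ and (3.1) does not involve $\ell$. In that case let $\zeta=\ln\lambda$, and let $\pi$ be Lebesgue measure on $\mathbb R$.

Let $M$ be the measure on $\mathcal X_P$ with the finite positive density $\int g_{\lambda,\ell}(x)\pi(d\zeta)$, and let $E_x$ denote posterior expectation. After $\ell$ is integrated out, the posterior density of $\lambda$ is proportional to the weight in (2.3). Thus, with
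$$\hat\sigma=\varphi_b^*(W,T,Z)S,\qquad\Lambda=\hat\sigma\lambda,$$
we have $E_x\psi(\Lambda)=0$.

Let $\hat\zeta(x)$ be the value of $\zeta$ at $\lambda=1/\hat\sigma$ and $\ell=\min\{1/\hat\sigma,1/\tau,1/B\}$. Writing $|\zeta|$ for the sum of the absolute values of the coordinates, put
$$h=e^{-\alpha|\zeta|},\qquad\hat h=e^{-\alpha|\hat\zeta(x)|}.$$

**Lemma 3.2.** *Let $\eta=\min\{\epsilon,1\}/8$. There is a constant $C$ such that, for all $x\in\mathcal X_P$, $0<\alpha\le\eta$ and $y>0$:*

1. *$E_xh\ge\hat h/C$ and $E_x[h\rho(\Lambda)]\le C\hat h$;*
2. *$|E_x[h\psi(\Lambda)]|\le C\alpha\hat h$;*
3. *$E_x[h\beta(y,\Lambda)]\ge\hat h\min\{|\kappa(y)|,\kappa(y)^2\}/C$.*

**Proof.** Constants in this proof do not depend on $x$, $\alpha$ or $y$, and may change from line to line.

By (2.5), the posterior density of $\lambda(S+A)$ is proportional to $fQ$, where
$$\min\{1,u^{a+b}\}\le Q(u)\le\max\{1,u^{a+b}\}.$$
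By (2.4), $\hat\sigma/(S+A)\in[\gamma_{n+a+b},\gamma_n]$. The posterior density of $\Lambda$ is therefore at most $Cu^{n-1}(1+u^{a+b})e^{-u/\gamma_n}$ everywhere, and at least $1/C$ on $[1/4,4]$.

Suppose $b\geq1$, and put $\lambda'=\min\{\lambda,1/\tau\}$ and $\ell_0=\min\{\lambda',1/B\}$. Given $\lambda$, the posterior density of $\ell/\ell_0$ is proportional to
$$u^{b-1}e^{-uB\ell_0}1(u<\lambda'/\ell_0).$$
Here $B\ell_0\le1\le\lambda'/\ell_0$, and one of these inequalities is an equality. So the density is at most $be^2u^{b-1}e^{-u}$. Moreover,
$$\Delta:=|\zeta-\hat\zeta(x)|\le2|\ln\Lambda|+|\ln(\ell/\ell_0)|,$$
where the last term is absent if $b=0$. With (1.2), these bounds give
$$E_x\big[\{1+\rho(\Lambda)+|\psi(\Lambda)|\}e^{2\eta\Delta}\big]\le C.\tag{3.2}$$

Since $e^{-\alpha\Delta}\le h/\hat h\le e^{\alpha\Delta}$, part 1 follows from (3.2) and Jensen's inequality. Part 2 follows from $E_x\psi(\Lambda)=0$, (3.2), and
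$$|h/\hat h-1|\le\alpha\Delta e^{\alpha\Delta}\le(\alpha/\eta)e^{2\eta\Delta}.$$

For part 3, note that $E_x(\Delta\mid\lambda)\le C$ when $\Lambda\in[1/4,4]$. Hence $E_x(h\mid\lambda)\ge\hat h/C$ there. Since $\beta\ge0$,
$$E_x[h\beta(y,\Lambda)]\ge\frac{\hat h}C\int_{1/4}^4\beta(y,u)u^{-s-1}du=\frac{\hat h}C\int_1^y\chi(c)\,d\kappa(c),$$
where
$$\chi(c)=\int_{1/4}^4\{\psi_0(cu)-\psi_0(u)\}\frac{du}u=\int_1^c\{\psi_0(4u)-\psi_0(u/4)\}\frac{du}u .$$
The function $\chi$ is nondecreasing and vanishes at 1. On $[1/2,2]$ it satisfies $|\chi(c)|\ge\{\psi_0(2)-\psi_0(1/2)\}|\ln c|$. Hence $|\chi(c)|\ge\min\{|\kappa(c)|,1\}/C$ for all $c>0$. Integration gives part 3. ∎

**Theorem 3.3.** *Assume (A1) and (A2). For every partial order, every component $i$, every $k\ne0$ and every $\tau\ge0$, the estimator $\delta_\tau^*$ of $\sigma_i^k$ dominates the BAEE, is minimax, and is admissible on $\Theta$ among all estimators.*

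**Proof.** By Corollary 2.5, only admissibility remains. Suppose $R(\theta,\delta)\le R(\theta,\delta^*_\tau)$ on $\Theta$. We show, by downward induction on the size of $P$, that $\delta=\delta_\tau^*$ almost everywhere on $\mathcal X_P$.

Assume this for all $P'\supsetneq P$. Under $\theta\in\Theta_P$ the data fall in $\bigcup_{P'\supseteq P}\mathcal X_{P'}$. The risks are finite, so the contributions of all $P'\ne P$ cancel, and
$$\int_{\mathcal X_P}L(\delta\lambda_i^k)\,p_\theta\,dx\le\int_{\mathcal X_P}L(\delta^*_\tau\lambda_i^k)\,p_\theta\,dx\qquad(\theta\in\Theta_P).\tag{3.3}$$
Lemma 3.2(1) and the mass bound in Lemma 3.1 give
$$\int\hat h\,dM\le C\int E_xh\,dM\le C\int h\,d\pi\le4C\alpha^{-2}.\tag{3.4}$$

Write $\delta=\{y(x)\hat\sigma\}^k$. Integrate (3.3) against $\Pi_{\lambda,\ell}$, and then against $h\,d\pi$. The right side stays finite, by Lemma 3.2(1) and (3.4). We obtain
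$$\int\mathcal E_\alpha\,dM\le0,\qquad\mathcal E_\alpha(x)=E_x\big[h\{\rho(y(x)\Lambda)-\rho(\Lambda)\}\big].\tag{3.5}$$

Let $\omega(x)=\min\{|\kappa(y(x))|,\kappa(y(x))^2\}$, so that $|\kappa(y(x))|\le\omega+\sqrt\omega$. By (1.1) and Lemma 3.2, for $\alpha\le\min\{\eta,1/(2C^2)\}$,
$$\mathcal E_\alpha\ \ge\ \hat h\Big\{\frac\omega{2C}-C\alpha\sqrt\omega\Big\}\ \ge\ \hat h\Big\{\frac\omega{4C}-C^3\alpha^2\Big\}.\tag{3.6}$$

We finish in two steps, in the manner of the admissibility proofs of [10] and [9]. First, (3.4), (3.5) and the last bound in (3.6) give $\int\hat h\omega\,dM\le16C^5$. Since $\hat h\uparrow1$ as $\alpha\downarrow0$, it follows that $\int\omega\,dM<\infty$.

Second, use the middle bound in (3.6) and split the integral at $\omega=\varepsilon^2$, where $\varepsilon>0$. By the Cauchy–Schwarz inequality and (3.4),
$$\int\hat h\omega\,dM\le2C^2\alpha\int\hat h\sqrt\omega\,dM\le2C^2\left\{\frac\alpha\varepsilon\int\omega\,dM+\Big(4C\int_{\omega\le\varepsilon^2}\omega\,dM\Big)^{1/2}\right\}.$$
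Letting $\alpha\downarrow0$ and then $\varepsilon\downarrow0$ gives $\int\omega\,dM=0$. As $M$ has a positive density, $y=1$ almost everywhere on $\mathcal X_P$.

This completes the induction. Thus $\delta$ and $\delta^*_\tau$ have the same risk function. ∎

**Remark 3.1.** By translation, the theorem remains true when $X_j$ is replaced by $X_j-\mu_j^0$ for any fixed guesses $\mu_j^0$.

**Remark 3.2.** As observed in [12], estimating $\ln\sigma_i$ under a loss $L_0$ is the same as estimating $\sigma_i$ under $L(t)=L_0(\ln t)$. Taking $k=1$ and $L(t)=(\ln t)^2$, we see that $1+\ln\delta^*_\tau$ is an admissible minimax estimator of the entropy $1+\ln\sigma_i$ under squared error.

## 4. Estimation of $\sigma_1^k$ and $\sigma_2^k$ for two populations

Let $m=2$ and $\sigma_1\le\sigma_2$. Theorem 3.3 and Corollary 2.5 take the following form.

**Corollary 4.1.** *The estimator (2.2) is admissible and minimax, and dominates the BAEE, with the following choices.*

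1. *For $\sigma_1^k$: $S=S_1$, $A=a=0$, $B=S_2+Y_1^++Y_2^+$ and $b=n_2+1(Y_1>0)+1(Y_2>0)$.*
2. *For $\sigma_2^k$: $S=S_2$, $A=S_1$, $a=n_1$, $B=Y_2^+$ and $b=1(Y_2>0)$.*

*The improvement is strict at every parameter point in case 2, and also in case 1 if $\tau>0$.*

In our notation, the classes in Theorems 2.8 and 3.5 of [18] are
$$\mathcal D=\big\{\{\varphi(S_2/S_1)S_1\}^k:\ \varphi\text{ nondecreasing},\ \underline\varphi_{n_2}\le\varphi\le\gamma_{n_1}\big\}\quad\text{for }\sigma_1^k,$$
$$\mathcal C=\big\{\{\varphi(S_1/S_2)S_2\}^k:\ \varphi\text{ nondecreasing},\ \gamma_{n_2}\le\varphi\le\overline\varphi\big\}\quad\text{for }\sigma_2^k.$$
They are the cases of Theorem 2.4 in which $\tau=0$ and all minima are left out. Their generalized Bayes members correspond to $\underline\varphi_{n_2}$ and $\overline\varphi$.

These two members have risk exactly $R_0$ when $\sigma_1=\sigma_2$, since then $r\equiv1$ in the proof of Theorem 2.4 and every level contributes zero. On that set, the everywhere-strict estimators of Corollary 4.1 have smaller risk.

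The next result shows that one must leave $\mathcal D$ and $\mathcal C$ to reach admissibility. Its proof uses Stein truncation and the double shrinkage idea of [14]. Both devices also appear in [18, Theorems 2.3 and 3.9].

**Theorem 4.2.** *Every estimator in $\mathcal D$ and every estimator in $\mathcal C$ is inadmissible.*

**Proof.** Let $\delta\in\mathcal D$ and $N=n_1+n_2$. Given $S_2/S_1=t$ and $Y_1/S_1=t_1>0$, the density of $V$ is proportional to $v^Ne^{-(1+t+t_1)v}r(v)$, where
$$r(v)=e^{(1-\sigma_1/\sigma_2)tv}\,1(t_1v>p_1\mu_1/\sigma_1)$$
is nondecreasing. By Lemma 2.1, the conditional risk of $(cS_1)^k$ is strictly increasing for $\gamma_{N+1}(1+t+t_1)\le c\le\gamma_{n_1}$.

By (2.4), $\varphi\ge\gamma_N>\gamma_{N+1}$. On $\{Y_1>0\}$, replace $\varphi(t)$ by $\min\{\varphi(t),\gamma_{N+1}(1+t+t_1)\}$. This changes $\delta$ with positive probability and lowers its risk.

Now let $\delta\in\mathcal C$. Let $\delta'$ be the estimator $\delta^*_0$ built from the second sample alone, which is of the type given in [5]. The BAEE $\delta_0$ lies between $\delta'$ and $\delta$. Put $\delta''=\delta+\delta'-\delta_0$ if $L$ is convex in $t$, and $\delta''=\delta\delta'/\delta_0$ otherwise. Convexity gives
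$$L(\delta''/\sigma_2^k)+L(\delta_0/\sigma_2^k)\le L(\delta/\sigma_2^k)+L(\delta'/\sigma_2^k).$$
Hence $R(\theta,\delta'')-R(\theta,\delta)\le R(\theta,\delta')-R_0$. By Corollary 2.5 with $m=1$, the right side is nonpositive, and it is negative when $\mu_2>0$. ∎

## 5. Data analysis

For the aircraft air-conditioning data analysed in [18], we have $p_1=p_2=6$, $X_1=5$, $X_2=15$, $S_1=609$ and $S_2=403$. For $\sigma_1^2$ this gives $(B,b)=(523,7)$. For $\sigma_2^2$ it gives $(A,a,B,b)=(609,5,90,1)$. Table 1 compares the estimates from Example 2.1 with the BAEE and with the generalized Bayes (GB) estimates reported in [18].

**Table 1.** Estimates, in units of $10^3$.

| Loss | $\sigma_1^2$: BAEE | $\sigma_1^2$: GB | $\sigma_1^2$: $\delta_0^*$ | $\sigma_2^2$: BAEE | $\sigma_2^2$: GB | $\sigma_2^2$: $\delta_0^*$ |
|---|---|---|---|---|---|---|
| $L_1$ | 6.62 | 4.77 | 4.41 | 2.90 | 9.06 | 8.04 |
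| $L_2$ | 12.36 | 7.03 | 6.20 | 5.41 | 14.64 | 12.29 |
| $L_3$ | 19.55 | 8.84 | 7.53 | 8.56 | 20.84 | 16.42 |

## 6. Concluding remarks

The dominance theorems of [18] have been extended from two ordered populations to any component of any partial order, and strengthened from dominance to dominance with admissibility. The proof rests on a level-set inequality, which combines lower and upper restrictions, and on a mixture that reduces the $2m$-parameter model to two parameters on each orthant.

No estimator dominates $\delta_\tau^*$, but $\delta^*_\tau$ does not dominate every earlier improvement. For example, its gain for $\sigma_1^k$ vanishes as $\mu_1/\sigma_1\to\infty$, whereas the risks in $\mathcal D$ do not depend on the locations. We leave open the problem of finding explicit admissible estimators that dominate the generalized Bayes estimators of [18].

## References

[1] B. C. Arnold, Inadmissibility of the usual scale estimate for a shifted exponential distribution, *J. Amer. Statist. Assoc.* 65 (1970) 1260–1264.

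[2] S. Blumenthal, A. Cohen, Estimation of two ordered translation parameters, *Ann. Math. Statist.* 39 (1968) 517–530.

[3] C. R. Blyth, On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.* 22 (1951) 22–42.

[4] P. Bobotas, Estimation of the smallest scale parameter of two-parameter exponential distributions, *Comm. Statist. Theory Methods* 48 (2019).

[5] J. F. Brewster, Alternative estimators for the scale parameter of the exponential distribution with unknown location, *Ann. Statist.* 2 (1974) 553–557.

[6] J. F. Brewster, J. V. Zidek, Improving on equivariant estimators, *Ann. Statist.* 2 (1974) 21–38.

[7] N. Garg, N. Misra, Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study, *Braz. J. Probab. Stat.* 37 (2023) 101–123.

[8] F. C. Hsuan, A stepwise Bayesian procedure, *Ann. Statist.* 7 (1979) 860–868.

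[9] W. James, C. Stein, Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1 (1961) 361–379.

[10] S. Karlin, Admissibility for estimation with quadratic loss, *Ann. Math. Statist.* 29 (1958) 406–436.

[11] S. Kayal, L. K. Patra, Estimating the scale parameters of several exponential distributions under order restriction, arXiv:2302.03428.

[12] S. Kourouklis, Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location, arXiv:2610.13460.

[13] T. Kubokawa, A unified approach to improving equivariant estimators, *Ann. Statist.* 22 (1994) 290–299.

[14] T. Kubokawa, Double shrinkage estimation of ratio of scale parameters, *Ann. Inst. Statist. Math.* 46 (1994) 95–116.

[15] T. Kubokawa, A. K. Md. E. Saleh, Estimation of location and scale parameters under order restrictions, *J. Statist. Res.* 28 (1994) 41–51.

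[16] É. Marchand, W. E. Strawderman, Improving on the minimum risk equivariant estimator of a location parameter which is constrained to an interval or a half-interval, *Ann. Inst. Statist. Math.* 57 (2005) 129–143.

[17] N. Misra, P. K. Choudhary, I. D. Dhariyal, D. Kundu, Smooth estimators for estimating order restricted scale parameters of two gamma distributions, *Metrika* 56 (2002) 143–161.

[18] S. Mondal, Improved estimation of positive powers of scale parameters of exponential distributions under a prior information, arXiv:2605.03754.

[19] S. Mondal, L. K. Patra, Estimation of scale parameters in scale mixtures of exponential distributions, arXiv:2512.09305.

[20] L. K. Patra, S. Kumar, C. Petropoulos, Componentwise estimation of ordered scale parameters of two exponential distributions under a general class of loss function, *Statistics* 55 (2021).

[21] H. M. Proskin, *An admissibility theorem with applications to the estimation of the variance of the normal distribution*, Ph.D. thesis, Rutgers University, 1985.

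[22] G. Vijayasree, N. Misra, H. Singh, Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations, *Ann. Inst. Statist. Math.* 47 (1995) 287–307.

[23] J. V. Zidek, Estimating the scale parameter of the exponential distribution with unknown location, *Ann. Statist.* 1 (1973) 264–278.
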